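# Learning Device Clusters from Over-the-Air Aggregates with Energy Harvesting: From Optimal Estimation Time to Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air (OTA) federated learning, the server sees only a noisy sum of updates, yet diverse scheduling and personalization require it to know which devices are alike. Energy harvesting makes participation random. A recent proposal uses this randomness to solve for the representations of all $M$ devices by least squares, which takes at least $M$ rounds, and then clusters them. We determine how many rounds are actually needed. For $H$ clusters whose updates have effective rank $r$, where $\log M\lesssim r\le H$ or $r=H$, exact recovery of the partition takes

$$\Theta\Big(\frac{M\log M}{r}+\sqrt{\frac{MH\log M}{r}}\Big)$$

rounds. For nearly orthogonal clusters, this decreases with the number of clusters, down to $\sqrt{M\log M}$. The cluster centers are unknown, and the updates may drift as training proceeds. We also show that for fixed $H\ge3$, learning the centers takes $\Theta(M^{2/3})$ rounds and is possible in polynomial time. In these sublinear regimes, the server learns only a vanishing fraction of the device-specific parts of the updates.

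**Index Terms**—Federated learning, over-the-air computation, energy harvesting, clustering, pooled data, minimax bounds.

## I. INTRODUCTION

Federated learning (FL) trains a model on data that remain at the mobile devices [1]. With over-the-air (OTA) aggregation, devices transmit simultaneously, and a multi-antenna parameter server (PS) can estimate the sum of their updates even when the transmitters do not know their channels [2].

When data are heterogeneous, the PS benefits from knowing which devices are similar. It can then sample across clusters to reduce the variance of a global model [3], or train one model per cluster [4]. Both methods compare individual updates, which OTA aggregation does not deliver.

Bagci, Tegin, Kazemi, and Duman [5] observed that energy harvesting (EH) offers a way around this obstacle. Random energy arrivals make every aggregate a different known combination of the updates. Their PS records the aggregates during an *estimation phase*, computes a representation of every device by least-squares estimation (LSE), and clusters the results. They demonstrate the method numerically and name privacy-preserving inference from aggregated signals as a direction for future work.

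The least-squares problem has a unique solution only after at least $M$ rounds. With static updates and little noise, that solution also exposes every individual update, as in the disaggregation attacks of [6], [7]. This leaves two questions. How long must the estimation phase be, and can the clusters be learned without learning the updates?

Several lines of work bear on these questions. In the pooled data problem, each test returns the histogram of labels in a subset. For a fixed number of labels, $\Theta(M/\log M)$ noiseless tests are needed [8], [9], and $\Omega(M\log M)$ are needed at constant signal-to-noise ratio [9]. There, every label has a known and fixed signature, which the PS lacks. Covariance sketching [10] recovers a matrix with $k$ nonzero entries per row from an exact two-sided sketch of dimension $O(\sqrt{kM}\log M)$. For $\sqrt M$ orthogonal clusters, this is $M^{3/4}\log M$.

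In scalar regression, Kong and Valiant [11] estimate quadratic functionals from sublinearly many samples by using products of distinct observations. Fan, Shen, Wang, and Wu [12] estimate higher moments of the coefficient distribution in a sublinear regime, with a refined analysis of the third moment under Gaussian design. Our statistics are vector-valued, time-varying relatives of theirs. We also use the standard reduction from moments to tensor decomposition [13], [14]. None of these works determines the time needed to recover a partition with unknown centers from aggregates.

The contributions of this paper are the following.

- We determine the optimal length of the estimation phase up to a constant factor. With $H$ nearly orthogonal clusters, it is $\Theta(M\log M/H+\sqrt{M\log M})$. In that case, even a noiseless channel and unrestricted adaptive scheduling can save only logarithmic factors.
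- For fixed $H\ge3$, we show that $\Theta(M^{2/3})$ rounds are necessary and sufficient to learn the cluster centers, which we call *prototypes*. This also yields polynomial-time recovery of the partition at the optimal rate for well-conditioned clusters with $H\le M^{1/5}$.
- We show that recovering individual updates requires $\Omega(M)$ rounds in the same model. There is thus a polynomially wide range of phase lengths in which clustering succeeds and disaggregation fails.

Section II gives the model. Sections III and IV treat the partition and the prototypes, Section V treats privacy, and Section VI concludes. The main proofs are in the appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For matrices and tensors, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Positive constants $c,C$ may change between lines and depend only on parameters declared fixed. They never depend on the model dimension $d$. Throughout, $M$ is sufficiently large.

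## II. SYSTEM MODEL AND PRELIMINARIES

### A. EH DEVICES AND OTA OBSERVATIONS

As in the estimation phase of [5], devices have unit batteries and Bernoulli energy arrivals, every charged device participates, and the PS knows the participants. Device $m$ harvests with known probability $p_m\in[p,1-p]$, where $p>0$ is fixed.

We group the rounds into $T\le M^2$ *frames* of two rounds, and the PS refreshes the model once per frame. Let $\mathcal F_t$ be the history through frame $t$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The updates $x_m(t)\in\mathbb R^d$ are the rows of an $\mathcal F_{t-1}$-measurable matrix $X_t$. The PS observes

$$R_{t,i}=X_t^{\top}A_{t,i}+N_{t,i},\qquad i=1,2. \tag{1}$$

The participation vectors $A_{t,i}\in\{0,1\}^M$ have independent Bernoulli$(p_m)$ entries, and are independent of each other and of $\mathcal F_{t-1}$. The term $N_{t,i}$ collects channel, combining, and mini-batch errors.

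### B. UPDATES, NOISE, AND CLUSTERS

An unknown partition $\mathcal P$ divides the devices into $H\ge2$ clusters. Their sizes lie in $[k/2,2k]$, where $k=M/H\ge2$. Let $r\in[H]$, called the *effective rank*, and put $\Lambda=M/r\ge k$.

**(A1) Spread.** For all $m,t$, we have $\|x_m(t)\|\le1$ and $\|X_t\|^2\le\Lambda$.

**(A2) Drift.** There is a deterministic sequence $X_t^0$, unknown to the PS and satisfying (A1), whose rows obey $\|x_m(t)-x_m^0(t)\|\le\delta:=M^{-2/5}$.

**(A3) Noise.** Conditionally on $\mathcal F_{t-1},A_{t,1},A_{t,2}$, for all $v\in\mathbb R^d$,

$$\mathbb E\,e^{\langle v,N_{t,i}\rangle}\le e^{\Lambda\|v\|^2/2},\qquad \mathbb E\,e^{\|N_{t,i}\|^2/(4\Lambda)}\le e^{r}.$$

The *representation* of device $m$ is $\bar x_m=T^{-1}\sum_t x^0_m(t)$. Let $\bar X$ have these rows, and let $G=\bar X\bar X^\top$ be the similarity matrix.

**(A4) Similarity gap.** For a known $\tau$ and a fixed $\gamma>0$, distinct devices satisfy $G_{mm'}\ge\tau+\gamma$ within a cluster and $G_{mm'}\le\tau-\gamma$ across clusters.

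Nearly orthogonal clusters satisfy (A1) with $r=H$, after a constant rescaling. The sequence $X_t^0$ may vary arbitrarily, and devices in one cluster may differ by a constant amount.

Assumption (A3) allows noise as large as the fluctuation caused by random participation. It holds for centered Gaussian noise whose covariance has norm at most $\Lambda$ and trace at most $M$. For comparison, interference in the $K$-antenna combiner of [2], [5] contributes total variance $O(M^2/K)$ to the sum, which is $O(M)$ when $K\gtrsim M$.

**Remark 1 (Training During the Estimation Phase).** Assumption (A2) permits the model to depend on past aggregates. Suppose $x_m(t)=g_m(\theta_t)$ with uniformly Lipschitz $g_m$, and $\theta_{t+1}=\theta_t+\eta(R_{t,1}+R_{t,2})/(2M)$ with fixed $\eta$. Suppose also that the mean of this recursion is a contraction with fixed modulus, as for gradient descent on a smooth, strongly convex loss, and that (A1) holds along both the actual and the mean trajectories.

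By (A3) and (6) below, each step deviates from its mean by $O(\sqrt{\log M/M})$ with probability $1-M^{-10}$. The two trajectories therefore stay within this order of each other, and (A2) fails with probability at most $M^{-8}$. Our results apply after replacing $X_t$ by $X_t^0$ from the first violation onward.

## III. CLUSTER RECOVERY FROM AGGREGATED UPDATES

### A. SIMILARITY ESTIMATION

We estimate $G$ without solving for the updates. With $\Gamma=\operatorname{diag}(2p_m(1-p_m))$, define

$$a_t=\Gamma^{-1}(A_{t,1}-A_{t,2}),\qquad y_t=R_{t,1}-R_{t,2}. \tag{2}$$

Then $\mathbb E[a_ta_t^\top]=\Gamma^{-1}$ and $\mathbb E_t[a_ty_t^\top]=X_t$. The PS computes

$$\hat G=\frac1{T^2}\sum_{s\ne t}\langle y_s,y_t\rangle\,a_sa_t^\top \tag{3}$$

and returns

$$\hat{\mathcal P}\in\arg\max_{\mathcal P'}\ \sum_{m\ne m'\text{ together in }\mathcal P'}(\hat G_{mm'}-\tau), \tag{4}$$

where $\mathcal P'$ ranges over partitions with blocks of size at most $2k$.

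### B. OPTIMAL LENGTH OF THE ESTIMATION PHASE

**Theorem 1.** *Let*

$$T_0=\frac{M\log M}{r}+\sqrt{\frac{MH\log M}{r}}=\Lambda\log M+\sqrt{\Lambda H\log M}. \tag{5}$$

*(a) Under (A1)–(A4), if $T\ge CT_0$, then $\hat{\mathcal P}=\mathcal P$ with probability at least $1-1/M$.*

*(b) Let $k$ be an integer, $\tau=1/20$, and $\gamma\le1/40$. Suppose $r=H$ or $r\ge C_0\log M$, where $C_0$ is an absolute constant. If $T\le cT_0$, every estimator errs with probability at least $1/2$ on some instance satisfying (A1)–(A4), with static updates and Gaussian noise.*

*(c) In the setting of (b) with $r=H$, suppose instead that the channel is noiseless and that the PS chooses the participants adaptively, without energy constraints. If $T\le c(M/H+\sqrt M)/\log M$, every procedure still errs with probability at least $1/2$ on some instance.*

*Proof:* See Appendices A and B. ∎

The maximization in (4) is an exhaustive search. Simple thresholding already improves on $M$ rounds when $r\gg\log M$.

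**Corollary 1 (Recovery of All Similarities).** *Fix $\varepsilon>0$. Under (A1)–(A3), if*

$$T\ge C\Big(\frac{M\log M}r+M\sqrt{\frac{\log M}r}\Big),$$

*then $\max_{m\ne m'}|\hat G_{mm'}-G_{mm'}|\le\varepsilon$ with probability at least $1-1/M$. If (A4) holds and $\varepsilon<\gamma$, thresholding $\hat G$ at $\tau$ recovers $\mathcal P$ in polynomial time.*

*Proof:* Apply Lemma 3 of Appendix A with $\ell=1$ and $D=e_me_{m'}^\top+e_{m'}e_m^\top$, and take a union bound over pairs. ∎

**Remark 2 (Interpretation of the Two Terms).** Take $r=H$. Along the direction of its own cluster, a device competes with about $M/H$ others, which accounts for the first term. For the second, $T$ aggregates have about $T^2$ inner products, each of which measures $G$, while a partition has entropy of order $M\log H$. With $\sqrt M$ clusters, Theorem 1 needs $\Theta(\sqrt M\log M)$ rounds, compared with at least $M$ for LSE.

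## IV. PROTOTYPE LEARNING FOR MODEL PERSONALIZATION

For fixed $H$, Theorem 1 shows that the partition costs $\Theta(M\log M)$ rounds. Personalization does not require the PS to learn the partition, however. It can broadcast the prototypes and let each device select the one nearest to its own average update.

In this section, $r=H$ and all clusters have size $k$. Let $h(m)$ be the cluster of device $m$, and let $Z\in\{0,1\}^{M\times H}$ be the membership matrix. The prototype $\mu_h$ is the mean of $\bar x_m$ over cluster $h$, and $\mu\in\mathbb R^{H\times d}$ has these rows. We replace (A4) by the following condition.

**(A5) Conditioning.** The $H$-th singular value of $\mu$ is at least a fixed $\kappa>0$, and $\|\bar X-Z\mu\|\le\sigma\sqrt k$.

**Theorem 2.** *(a) Fix $\varepsilon>0$. There are constants $\sigma_0,C>0$ with the following property. Suppose (A1)–(A3) and (A5) hold, with $\sigma\le\sigma_0$, $H\le M^{1/5}$, and $T\ge C(MH)^{2/3}$. Then a polynomial-time algorithm returns vectors satisfying $\max_h\|\hat\mu_h-\mu_h\|\le\varepsilon$, up to relabeling, with probability at least $0.95$.*

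*(b) Fix $H\ge3$. If $T\le cM^{2/3}$, no estimator achieves accuracy $0.4$ with probability $0.6$ on all such instances, even with static updates, $\kappa=1$, and $\sigma=0$.*

*Proof:* See Appendices C and D. ∎

**Corollary 2 (Optimal Recovery in Polynomial Time).** *Let $H\le M^{1/5}$ and $T\ge Ck\log M$. Suppose the first $T$ frames satisfy the conditions of Theorem 2(a) with $\varepsilon=\kappa/8$. Suppose $T$ further frames satisfy (A1)–(A3), with representations $\bar x'_m$ obeying $\|\bar x'_m-\mu_{h(m)}\|\le\kappa/8$. Then $\mathcal P$ can be recovered in polynomial time with probability at least $0.9$.*

*Proof:* Since $(MH)^{2/3}\le k$, Theorem 2 supplies prototypes of accuracy $\kappa/8$. Condition on the first phase, and let $\hat x_m=T^{-1}\sum_ta_{t,m}y_t$, summed over the second phase.

Let $u$ be the unit vector along some $\hat\mu_h-\hat\mu_{h'}$. Lemma 1 of Appendix A, applied with $S=\pm(c/k)e_mu^\top$, and (A2) give $|\langle u,\hat x_m-\bar x'_m\rangle|\le\kappa/8$ except with probability $2e^{-cT/k}\le M^{-5}$. Take a union bound over $m,h,h'$.

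Along each such direction, $\hat x_m$ is then within $3\kappa/8$ of $\hat\mu_{h(m)}$. The estimated prototypes are at least $(\sqrt2-1/4)\kappa>3\kappa/4$ apart, so the nearest one is correct. ∎

**Remark 3 (Origin of the Exponent $2/3$).** For $H\ge3$, reflecting the prototypes through their mean can change the set while preserving its first two moments. The PS must therefore detect a third moment. Its estimate has variance of order $M^2/T^3$, and part (b) shows that no other statistic distinguishes the two sets earlier.

## V. PRIVACY OF INDIVIDUAL UPDATES

**Proposition 1.** *Consider $n=2T$ rounds with static updates.*

*(a) Let $x_m=\mu_{h(m)}+w_m$ for fixed vectors $\mu_h$. Suppose the $w_m$ are i.i.d. $\mathcal N(0,s^2I_d)$ and independent of participation and noise. Every estimator, even one given $\mathcal P$, $\mu$, and the noise, satisfies*

$$\sum_m\mathbb E\|\hat w_m-w_m\|^2\ge\Big(1-\frac nM\Big)\sum_m\mathbb E\|w_m\|^2 .$$

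*(b) Let $d=H$, let the updates be unit vectors, and let the noise be i.i.d. $\mathcal N(0,kI_H)$. Replacing one device's update by another unit vector changes the law of the observations by at most $\sqrt{n/k}$ in total variation.*

*Proof:* In (a), the PS learns only the projection of each column of $(w_m^\top)_{m}$ onto the span of the participation vectors. This span has dimension at most $n$, and the orthogonal component is independent of the observations. In (b), each round contributes at most $2/k$ to the Kullback–Leibler (KL) divergence, and Pinsker's inequality applies. ∎

For an example, take equal clusters, $\mu_h=e_h/2$, $s^2=1/(16d)$, and $d\ge M$. With probability $1-o(1)$, assumptions (A1), (A2), and (A4) hold with $r=H$, $\tau=1/20$, and $\gamma=1/40$. About one fifth of each update's energy is specific to its device. If $H\gg\log M$, Theorem 1 recovers every cluster exactly while a $1-o(1)$ fraction of this energy remains unpredictable.

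In the setting of (b) with fixed $H$, Theorem 2 learns orthonormal prototypes while any one device affects the observations by only $O(M^{-1/6})$ in total variation.

## VI. CONCLUSIONS

We determined how long a server must observe OTA aggregates from EH devices to learn their cluster structure. For nearly orthogonal clusters, there are three distinct time scales.

| Object learned | Number of rounds |
|---|---|
| Prototypes, for fixed $H\ge3$ | $\Theta(M^{2/3})$ |
| Exact partition | $\Theta(M\log M/H+\sqrt{M\log M})$ |
| Individual updates | $\Omega(M)$ |

Clustering from aggregates can therefore be much faster than disaggregation. The same fact shows that stopping before $M$ rounds does not protect cluster membership when membership is itself sensitive.

The results are asymptotic, and the constants are not optimized. Two questions remain open: the optimal dependence on vanishing harvesting probabilities, and whether the optimal rate is attainable in polynomial time for $M^{1/5}\ll H\ll M$.

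## APPENDIX A: PROOF OF THEOREM 1(a)

The entries of $a_t$ are independent, centered, and bounded. The Hanson–Wright inequality [15], in moment generating form, gives $c_0>0$ such that

$$\mathbb E\,e^{a_t^\top Ba_t}\le\exp\big(\operatorname{Tr}(B\Gamma^{-1})+C\|B\|_F^2\big)\qquad\text{if }\|B\|\le c_0. \tag{6}$$

Write $y_t=X_t^\top\Gamma a_t+N_t$, where $N_t=N_{t,1}-N_{t,2}$. By (A3) and Cauchy–Schwarz, the conditional expectation of $e^{\langle v,N_t\rangle}$ given the past and the participation is at most $e^{2\Lambda\|v\|^2}$. Hoeffding's lemma, (6), and (A3) then give

$$\mathbb E_te^{\langle v,y_t\rangle}\le e^{C\Lambda\|v\|^2},\qquad \mathbb E_te^{c\|y_t\|^2/\Lambda}\le e^{Cr}. \tag{7}$$

A union bound over all partitions needs deviations beyond the range of (6). The next lemma removes the norm restriction at the price of a data-dependent penalty.

**Lemma 1.** *For every $\mathcal F_{t-1}$-measurable $S\in\mathbb R^{M\times d}$,*

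$$\mathbb E_t\exp\big(a_t^\top Sy_t-\langle S,X_t\rangle-C\Lambda\|S\|_F^2-C\|Sy_t\|^2\big)\le1.$$

*There is $c_1>0$ such that the last term can be omitted when $\|S\|\le c_1/\sqrt\Lambda$.*

*Proof:* Drop the index $t$. Let $\Pi$ project onto the left singular vectors of $S$ with singular values above $c_1/\sqrt\Lambda$. Its rank $q$ is at most $\Lambda\|S\|_F^2/c_1^2$. With $S'=(I-\Pi)S$,

$$a^\top Sy\le a^\top S'y+c_1\|\Pi a\|^2+\|Sy\|^2/(4c_1),$$

and the last two terms are unnecessary if $\Pi=0$. Integrating out the noise gives

$$\mathbb E\,e^{a^\top S'y+c_1\|\Pi a\|^2}\le\mathbb E\,e^{a^\top Ba},\qquad B=S'X^\top\Gamma+2\Lambda S'S'^\top+c_1\Pi.$$

For small $c_1$, we have $\|B\|\le c_0$. Moreover, $\|B\|_F^2\le C\Lambda\|S\|_F^2$ and $\operatorname{Tr}(B\Gamma^{-1})\le\langle S',X\rangle+C\Lambda\|S\|_F^2$. Finally,

$$|\langle\Pi S,X\rangle|\le\sqrt q\,\|S\|_F\|X\|\le\Lambda\|S\|_F^2/c_1.$$

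The claim follows from (6). ∎

Assume $T\ge\Lambda\log M$ from now on. Put $M_1=\Lambda(r+\log M)$ and $b=\min\{T,\lceil r+\log M\rceil\}$. Split $[T]$ into consecutive blocks of length $b$, the last possibly shorter. For a block $I$, let $Y_I$ have rows $y_t$, $t\in I$, and let $L_I$ be the strictly upper triangular part of $Y_IY_I^\top$.

**Lemma 2.** *On an event $\Omega_0$ of probability at least $1-M^{-3}$, every block satisfies $\|Y_I\|^2\le CM_1$ and $\|L_I\|^2\le C\Lambda bM_1$.*

*Proof:* For unit vectors $u,v$ indexed by $I$,

$$u^\top L_Iv=\sum_tv_t\Big\langle\sum_{s<t}u_sy_s,\,y_t\Big\rangle,\qquad \Big\|\sum_{s<t}u_sy_s\Big\|\le\|Y_I\|.$$

Apply the exponential supermartingale given by (7), and take a union bound over two $1/4$-nets of size at most $9^b$. For any fixed $\lambda>0$, except with probability $e^{-10b}\le M^{-10}$,

$$\|L_I\|\le C\big(\lambda\Lambda\|Y_I\|^2+b/\lambda\big).$$

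Also $\|Y_I\|^2\le\max_t\|y_t\|^2+2\|L_I\|$, and (7) gives $\max_t\|y_t\|^2\le CM_1$ except with probability $TM^{-10}$.

Choose $\lambda=c\sqrt{b/(\Lambda M_1)}\le2c/\Lambda$. For small $c$, the term in $\|Y_I\|^2$ can be absorbed, which gives both bounds. A union bound over blocks completes the proof. ∎

**Lemma 3.** *Fix $\varepsilon>0$ and assume (A1)–(A3). Let $1\le\ell\le\Lambda$ and*

$$T\ge C\big(\Lambda\log M+\sqrt{\Lambda M\log M/\ell}\big). \tag{8}$$

*There is an event $\Omega$ of probability at least $1-M^{-2}$ with the following property. Let $D$ be any deterministic symmetric matrix with $|D_{mm'}|\le1/\ell$ and absolute row sums at most $4$, and put $J=\sum_{m,m'}|D_{mm'}|$. Then*

$$\Pr\big(\Omega\cap\{|\langle D,\hat G-G\rangle|>\varepsilon J\}\big)\le6M^{-16J}.$$

*Proof:* We have $\|D\|\le4$ and $\|D\|_F^2\le J/\ell$. If $U,U'$ have rows of norm at most one, then

$$\|DU\|_F^2\le4J,\qquad|\langle DU,U'\rangle|\le J. \tag{9}$$

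Put $x=16J\log M$ and $S_t=\sum_{s\le t}a_sy_s^\top$, and define

$$\rho=\max_t\|DS_t\|_F,\quad Q=\sum_t\|Da_t\|^2,\quad V=\sum_t\big(\Lambda\|DS_{t-1}\|_F^2+\|DS_{t-1}y_t\|^2\big).$$

**Step 1: Bounding $V$ in terms of $\rho$.** Let block $I$ begin at time $t_0+1$, and let $\mathsf A_I$ have columns $a_t$, $t\in I$. For $t\in I$,

$$DS_{t-1}y_t=DS_{t_0}y_t+D\mathsf A_IL_Ie_t.$$

On $\Omega_0$, the squared norms of the first term sum to at most $CM_1\rho^2$ per block. This term vanishes in the first block, and there are at most $T/(r+\log M)$ other blocks. The squared norms of the second term sum, over all blocks, to at most $C\Lambda bM_1Q$. Hence

$$V\le C\Lambda T(\rho^2+M_1Q)\quad\text{on }\Omega_0. \tag{10}$$

**Step 2: Bounding $\rho$.** By (6), except with probability $e^{-x}$,

$$Q\le C(T\|D\|_F^2+x)\le CJT/\ell,$$

where we used $T\ge\ell\log M$. Next,

$$\|DS_t\|_F^2-\|DS_{t-1}\|_F^2=2a_t^\top D^2S_{t-1}y_t+\|Da_t\|^2\|y_t\|^2.$$

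Apply Lemma 1 with $S=\lambda'D^2S_{t-1}$, together with the maximal inequality for nonnegative supermartingales. By (9), on $\Omega_0$ and outside another event of probability $e^{-x}$,

$$\rho^2\le CM_1Q+4T\rho\sqrt J+2x/\lambda'+C\lambda'V.$$

Take $\lambda'=c/(\Lambda T)$ and use (10) to absorb the terms in $\rho$. This gives $\rho^2\le C(M_1Q+T^2J+\Lambda Tx)$. Since $M_1\le M+T$ and $\Lambda x\le16TJ$, we obtain

$$\rho^2\le CJ(MT/\ell+T^2),\qquad V\le C\Lambda TJ(MT/\ell+T^2). \tag{11}$$

So far, we have used only the condition $T\ge\Lambda\log M$. We may therefore apply (11) with $\ell=1$ and $D=e_me_m^\top$ for every $m$. This yields an event $\Omega\subseteq\Omega_0$, of probability at least $1-M^{-2}$, on which every row of every $S_t$ has norm at most $C(\sqrt{MT}+T)$.

**Step 3: Decomposing the estimator.** Let $B_s=D\sum_{t>s}X_t^0$. Then

$$\tfrac12T^2\langle D,\hat G\rangle=\sum_ta_t^\top DS_{t-1}y_t=E_1+E_2+E_3+E_4,$$

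where

$$E_1=\sum_t\big(a_t^\top DS_{t-1}y_t-\langle DS_{t-1},X_t\rangle\big),\qquad E_2=\sum_t\langle DS_{t-1},X_t-X_t^0\rangle,$$

$$E_3=\sum_s\big(a_s^\top B_sy_s-\langle B_s,X_s\rangle\big),\qquad E_4=\sum_s\langle B_s,X_s\rangle.$$

By (9), $E_4=\tfrac12T^2\langle D,G\rangle+O(TJ+\delta T^2J)$. On $\Omega$, we also have $|E_2|\le CT^2J\delta(\sqrt{M/T}+1)$. Both errors are $o(T^2J)$, because (8) implies $T\ge\sqrt M$.

Set $\lambda=8x/(\varepsilon T^2J)=128\log M/(\varepsilon T^2)$. Lemma 1 with $S=\pm\lambda DS_{t-1}$ gives

$$|E_1|\le x/\lambda+C\lambda V$$

except with probability $2e^{-x}$. By (8), $\lambda\|B_s\|\le4\lambda T\sqrt\Lambda\le c_1/\sqrt\Lambda$. The second form of Lemma 1 and (9) therefore give

$$|E_3|\le x/\lambda+C\lambda\Lambda T^3J$$

except with probability $2e^{-x}$. Together with (11),

$$\frac{|E_1|+|E_3|}{T^2J}\le\frac\varepsilon4+\frac{C\Lambda\log M}{\varepsilon}\Big(\frac{M}{\ell T^2}+\frac1T\Big)\le\frac\varepsilon3$$

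when the constant in (8) is large. The exceptional probabilities sum to $6e^{-x}$. ∎

**Completion of the proof.** For a candidate $\mathcal P'\ne\mathcal P$, let $kD$ be the same-cluster indicator matrix of $\mathcal P$ minus that of $\mathcal P'$. Lemma 3 applies with $\ell=k$ and $\varepsilon=\gamma/2$. By (A4), $\langle D,G-\tau\mathbf 1\mathbf 1^\top\rangle\ge\gamma J$. Thus the probability that $\Omega$ holds and $\mathcal P'$ scores at least as high as $\mathcal P$ in (4) is at most $6M^{-16J}$.

It remains to count the candidates. Call a device with blocks $B\in\mathcal P$ and $B'\in\mathcal P'$ *anchored* if $|B\cap B'|>\frac12\max(|B|,|B'|)$, and *displaced* otherwise. A displaced device has $|B\triangle B'|\ge k/4$. Hence $j$ displaced devices force $J\ge j/4$.

Two anchored devices are together in $\mathcal P'$ exactly when they are together in $\mathcal P$. Consequently $j\ge1$. Moreover, $\mathcal P'$ is determined by listing each displaced device with a representative of its block: the smallest anchored member, or the smallest member if none is anchored. There are at most $M^{2j}$ such lists. The error probability is therefore at most

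$$M^{-2}+6\sum_{j\ge1}M^{2j}M^{-4j}\le1/M.\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 1(b) AND (c)

Take $d=r$, $p_m=p$, equal cluster sizes, and $x_m(t)=\mu_{h(m)}$. Let $Z$ be the membership matrix and $n=2T$. The number of balanced partitions is at least

$$(H!)^{k-1}\ge\exp\big(\tfrac14M\log H\big). \tag{12}$$

To see this, arrange the devices in $k$ rows of length $H$, fix the labels in the first row, and permute them in each other row.

**Step 1: Admissible instances.** If $r=H$, orthonormal prototypes satisfy (A1) and (A4). If $r\ge C_0\log M$, draw the $\mu_h$ independently from $\mathcal N(0,I_r/(9r))$. With probability $1-o(1)$, we have $\|\mu\|^2\le H/r$, and all inner products $\langle\mu_h,\mu_{h'}\rangle$ are within $1/40$ of $\frac19\mathbb 1\{h=h'\}$. Then (A1) and (A4) hold. For part (b), let the noise be i.i.d. $\mathcal N(0,\Lambda I_r)$.

**Step 2: The first term.** We use a single-device argument as in [9]. Fix admissible prototypes and a labeling. Swapping device $1$ with a device outside its cluster produces $M-k\ge M/2$ distinct partitions. Each has KL divergence at most $2n/\Lambda$ from the original instance. By Fano's inequality, the average success probability is at most $1/4$ if $n\le c\Lambda\log M$.

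**Step 3: The second term.** If $H\le\sqrt M$, then $H\le\Lambda$ and the first term of (5) dominates. Assume $H>\sqrt M$, so that $r\ge C_0\log M$. Draw $\mathcal P$ uniformly and use the Gaussian prototypes.

Given $\mathcal P$ and the $n\times M$ participation matrix $A$, the $r$ columns of the observation matrix are independent with law $\mathcal N(0,\Sigma_{\mathcal P})$, where

$$\Sigma_{\mathcal P}=\Lambda I+AZZ^\top A^\top/(9r).$$

Put $B=ZZ^\top-\mathbf 1\mathbf 1^\top/H$ and $\tilde A=A-p\mathbf 1\mathbf 1^\top$. Then $B\mathbf 1=0$, $\operatorname{Tr}B=M-k$, and $\|B\|_F^2\le kM$. Hence $\Sigma_{\mathcal P}=\Sigma_0+\Delta$, where

$$\Delta=\frac{\tilde AB\tilde A^\top-p(1-p)(M-k)I}{9r}$$

and $\Sigma_0\succeq\Lambda I$ does not depend on $\mathcal P$. Each entry of the numerator is centered and has variance at most $\|B\|_F^2$.

The KL divergence between the two Gaussian laws is at most their symmetrized divergence,

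$$\tfrac12\operatorname{Tr}(\Sigma_0^{-1}\Delta\Sigma_{\mathcal P}^{-1}\Delta)\le\|\Delta\|_F^2/(2\Lambda^2).$$

The mutual information between $\mathcal P$ and the observations is therefore at most

$$r\cdot\frac{n^2kM}{162\,r^2\Lambda^2}=\frac{n^2k}{162\,\Lambda}.$$

By (12), the entropy of $\mathcal P$ is at least $\frac18M\log M$. If $n^2\le c\Lambda H\log M$, Fano's inequality bounds the average success probability by $1/4$. Conditioning on admissible prototypes changes this by $o(1)$. Steps 2 and 3 prove (b).

**Step 4: Adaptive noiseless observations.** Draw $\mathcal P$ uniformly, and let $\mu$ be a Haar-distributed orthogonal matrix. Round $i$ returns $\mu^\top\nu_i$, where $\nu_i\in\{0,\dots,k\}^H$ counts the participants in each cluster. Once $\mu$ and the internal randomness are fixed, the procedure has at most $(k+1)^{nH}$ possible outputs.

The interaction can also be simulated from the integers $\langle\nu_i,\nu_j\rangle$ alone. Given the past, $\mu^\top\nu_i$ is a linear combination of earlier observations plus a uniformly oriented vector orthogonal to them. The coefficients and the length of that vector are determined by these integers. Once its randomness is fixed, the simulator has at most $(M^2+1)^{n^2}$ possible outputs.

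Success probability $1/2$ requires both counts to be at least half the number of partitions. By (12), $n\ge ck/\log M$ and $n\ge c\sqrt{M/\log M}$, which proves (c). ∎

## APPENDIX C: PROOF OF THEOREM 2(a)

For $j\in\{2,3\}$, let $\mathcal M_j=k^{-1}\sum_m\bar x_m^{\otimes j}$. With $v_{m,t}=a_{t,m}y_t$, define

$$\hat{\mathcal M}_j=\frac1{kT^j}\sum_m\ \sum_{t_1,\dots,t_j\text{ distinct}}v_{m,t_1}\otimes\cdots\otimes v_{m,t_j}.$$

Write $\|U\|_{L^2}=(\mathbb E\|U\|_F^2)^{1/2}$.

**Lemma 4.** *For $j\in\{2,3\}$,*

$$\|\hat{\mathcal M}_j-\mathcal M_j\|_{L^2}\le CH(1+M/T)(T^{-1/2}+\delta).$$

*Proof:* The vectors $\xi_{m,t}=v_{m,t}-x_m(t)$ are martingale differences. By (7), $\mathbb E_t\|y_t\|^4\le CM^2$. For $\mathcal F_{t-1}$-measurable tensors $c_m$, Cauchy–Schwarz and the fourth-moment bound for independent sums give

$$\mathbb E_t\Big\|\sum_mc_m\otimes\xi_{m,t}\Big\|_F^2\le\mathbb E_t\Big[\Big\|\sum_ma_{t,m}c_m\Big\|_F^2\|y_t\|^2\Big]\le CM\sum_m\|c_m\|_F^2. \tag{13}$$

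Let $U_m^{(0)}=1$ and $U_m^{(i)}(t)=\sum_{s\le t}U_m^{(i-1)}(s-1)\otimes v_{m,s}$. Put $\beta=T+\sqrt{MT}$. Splitting $v_{m,s}=x_m(s)+\xi_{m,s}$ and applying (13) shows by induction that $\|U_m^{(i)}(t)\|_{L^2}\le C\beta^i$ for $i\le2$.

The estimator is $j!/(kT^j)$ times the symmetrization of $\sum_mU_m^{(j)}(T)$. In this sum, replace the factors $v_{m,t}$ by $x_m^0(t)$ one at a time, starting with the latest. Up to a permutation of tensor factors, each replacement changes the sum by

$$\sum_{m,t}c_{m,t}\otimes\big(\xi_{m,t}+x_m(t)-x_m^0(t)\big),$$

where $c_{m,t}$ is $\mathcal F_{t-1}$-measurable and $\|c_{m,t}\|_{L^2}\le C\beta^{j-1}$. By (13) and (A2), this has $L^2$ norm at most $CM\beta^{j-1}(\sqrt T+T\delta)$.

Now divide by $kT^j$ and use $(\beta/T)^{j-1}\le2(1+M/T)$. Restoring the terms with repeated times in the resulting deterministic sum costs $O(H/T)$. ∎

Under the hypotheses of the theorem, $HM/T^{3/2}$ and $HM\delta/T$ can be made arbitrarily small by increasing $C$. For the latter, note that $(MH)^{1/3}\delta\le1$. The other two terms in Lemma 4 are $o(1)$. Thus, for any fixed small $\eta>0$, we can ensure that $\sigma\le\eta$ and that both moment errors are at most $\eta$ with probability $0.98$.

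**Step 1: Removing the variation within clusters.** Let $\|\cdot\|_{1|23}$ be the spectral norm of a third-order tensor unfolded along its first index. For matrices $U,V,W$ with rows $u_m,v_m,w_m$, Schur's inequality for Hadamard products gives

$$\Big\|\sum_mu_m\otimes v_m\otimes w_m\Big\|_{1|23}\le\|U\|\,\|V\|\max_m\|w_m\|. \tag{14}$$

The same holds with $V$ and $W$ exchanged. We have $\|Z\mu\|\le\|\bar X\|\le\sqrt k$ and $Z^\top(\bar X-Z\mu)=0$. Hence $\|\mathcal M_2-\mu^\top\mu\|\le\sigma^2$. Telescoping with (14) also gives $\|\mathcal M_3-\sum_h\mu_h^{\otimes3}\|_{1|23}\le3\sigma$.

**Step 2: Whitening.** Let $U\Theta U^\top$ be the part of $\hat{\mathcal M}_2$ belonging to its $H$ largest eigenvalues, and put $\Phi=\Theta^{-1/2}U^\top$. These eigenvalues lie in $[\kappa^2-2\eta,1+2\eta]$, and the others have magnitude at most $2\eta$.

It follows that $\Phi\mu^\top\mu\Phi^\top=I+O(\eta)$. Thus $\Phi\mu^\top$ is within $O(\eta)$, in spectral norm, of an orthogonal matrix with columns $u_h$. By (14),

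$$\Big\|\Phi^{\otimes3}\hat{\mathcal M}_3-\sum_hu_h^{\otimes3}\Big\|_{1|23}=O(\eta).$$

**Step 3: Decomposition.** We use [14, Theorem 1.1]. Given a symmetric tensor $\mathcal T$, its randomized polynomial-time algorithm outputs, with probability at least $0.99$, a set whose squared Hausdorff distance from an orthonormal set $\{u_h\}$ is $O(\|\mathcal T-\sum_hu_h^{\otimes3}\|_{1|23})$.

Apply it to $\Phi^{\otimes3}\hat{\mathcal M}_3$ and keep a maximal $1/2$-separated subset of the output. This leaves exactly one vector $\hat u_h$ within $O(\sqrt\eta)$ of each $u_h$. Then $\hat\mu_h=U\Theta^{1/2}\hat u_h$ is within $O(\sqrt\eta)$ of $UU^\top\mu_h$. The eigenvalue bounds of Step 2 give $\|(I-UU^\top)\mu_h\|^2\le4\eta$. Taking $\eta$ small completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 2(b)

We need a Gaussian approximation with no explicit dependence on the dimension. The device of subtracting conditionally centered Hermite series from the score follows Bonis [16].

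**Lemma 5.** *Let $v_1,\dots,v_k$ be independent, centered, finitely supported random vectors with covariances $\Sigma_g$, and put $\Sigma=\sum_g\Sigma_g$. Suppose $|\langle u,u'\rangle|\le\vartheta_{gg'}\le1$ whenever $u$ and $u'$ lie in the supports of $v_g$ and $v_{g'}$, including $g=g'$. Let $\zeta$ be an independent standard Gaussian vector, and let $\xi=\sum_gv_g+\zeta$. Then*

$$\mathrm{KL}\big(\xi\,\|\,\mathcal N(0,I+\Sigma)\big)\le9\sum_{g,g'}\vartheta_{gg'}^3.$$

*Proof:* The score of $\xi$ is $-\mathbb E[\zeta\mid\xi]$. Its score relative to $\mathcal N(0,I+\Sigma)$ is therefore $(I+\Sigma)^{-1}\mathbb E[\sum_g(v_g-\Sigma_g\zeta)\mid\xi]$. The Gaussian logarithmic Sobolev inequality [17] gives

$$\mathrm{KL}\le\tfrac12\,\mathbb E\Big\|\mathbb E\Big[\sum_g(v_g-\Sigma_g\zeta)\,\Big|\,\xi\Big]\Big\|^2. \tag{15}$$

Put $\mathsf e(u)=\exp(\langle u,\zeta\rangle-\|u\|^2/2)$ and $v=v_g$. For bounded $f$, shifting $\zeta$ gives

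$$\mathbb E[v\,\mathsf e(-v)f(\xi)]=\mathbb E[vf(\xi-v)]=0,$$

$$\mathbb E[(vv^\top-\Sigma_g)(\zeta+v)\mathsf e(-v)f(\xi)]=\mathbb E[(vv^\top-\Sigma_g)\zeta f(\xi-v)]=0,$$

because $v$ is independent of $(\zeta,\xi-v)$. In (15), we may therefore replace $v-\Sigma_g\zeta$ by

$$\Psi_g=v\big[1-\mathsf e(-v)-\langle v,\zeta+v\rangle\mathsf e(-v)\big]+\Sigma_g\big[(\zeta+v)\mathsf e(-v)-\zeta\big].$$

Let $W_j(u_1,\dots,u_j)$ be the Wick product of $\langle u_1,\zeta\rangle,\dots,\langle u_j,\zeta\rangle$. Wick products of different orders are orthogonal, and the covariance of two of order $j$ is the permanent of $(\langle u_a,u'_b\rangle)_{a,b}$. We have

$$\mathsf e(u)=\sum_{j\ge0}\frac{W_j(u,\dots,u)}{j!},\qquad\langle w,\zeta-u\rangle\mathsf e(u)=\sum_{j\ge1}\frac{j\,W_j(w,u,\dots,u)}{j!}.$$

The terms of orders zero and one in $\Psi_g$ cancel. With $v'$ an independent copy of $v$,

$$\Psi_g=\sum_{j\ge2}\frac{(-1)^j}{j!}\Big[(j-1)\,v\,W_j(v,\dots,v)-j\,\mathbb E_{v'}\,v'\,W_j(v',v,\dots,v)\Big].$$

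Integrating first over $\zeta$, we obtain

$$|\mathbb E\langle\Psi_g,\Psi_{g'}\rangle|\le\sum_{j\ge2}\frac{(2j)^2}{j!}\vartheta_{gg'}^{\,j+1}\le18\,\vartheta_{gg'}^3.$$

Jensen's inequality in (15) finishes the proof. ∎

**Step 1: Two sets of prototypes.** Take $d=H$, $p_m=p$, and i.i.d. noise $\mathcal N(0,kI_H)$. With $\nu_h=e_h-\mathbf 1/H$, define $\mu_h^\pm=\mathbf 1/H\pm\nu_h$. Both sets are orthonormal. For all $h,h'$,

$$\|\mu_h^+-\mu_{h'}^-\|^2\ge2-4/H\ge2/3>0.8^2.$$

No output is therefore within $0.4$ of both sets. Divide the devices into $k$ groups of size $H$, and label each group by an independent uniform permutation of $[H]$. Set $x_m(t)=\mu^\pm_{h(m)}$.

**Step 2: The observations.** Condition on participation in the $n=2T$ rounds, and let $\alpha_m\in\mathbb R^n$ be the centered participation history of device $m$. Subtract the known contribution of $\mathbf 1/H$ from the observations, and divide by $\sqrt k$. Since the $\nu_{h(m)}$ sum to zero in each group, the result has the law of $\pm\xi$ in Lemma 5, with

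$$v_g=\frac1{\sqrt k}\sum_{m\in g}\alpha_m\otimes\nu_{h(m)},\qquad\vartheta_{gg'}=\frac1k\sum_{m\in g,\,m'\in g'}|\langle\alpha_m,\alpha_{m'}\rangle|\le\frac{H^2n}k\le1.$$

**Step 3: Indistinguishability.** For $m\ne m'$, we have $\mathbb E|\langle\alpha_m,\alpha_{m'}\rangle|^3\le Cn^{3/2}$. Since $H$ is fixed, Lemma 5 gives

$$\mathbb E\,\mathrm{KL}\le C\big(n^3/k^2+n^{3/2}/k\big).$$

The approximating Gaussian is symmetric. By Pinsker's inequality and the triangle inequality, the two experiments are therefore within $\sqrt{2\,\mathbb E\,\mathrm{KL}}$ in total variation. This is at most $0.1$ when $n\le cM^{2/3}$. The two success probabilities then sum to at most $1.1$, so one of them is below $0.6$. ∎
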